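# On the Fisher Diameter of Markov Sources of Large Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The constant term of the minimax redundancy for Markov sources of order $r$ is governed by the volume of the polytope of Markov types in the Fisher metric. We ask for the *diameter* of this polytope. Fix the alphabet size $m$, let $r\to\infty$, and put $\lambda_r=r(m-1)/m^{r+1}$. We prove that the diameter is at least $(4-o(1))\sqrt{\lambda_r}$ and at most $O(\sqrt{\lambda_r\ln r})$. We close this gap for the sources under which no block of $\lfloor r/2\rfloor$ symbols has conditional probability above $r^{-40}$: the supremum of the distances between them is asymptotic to $4\sqrt{\lambda_r}$. No mixing assumption is needed. We also find the precise asymptotic distance between two fixed, distinct Markov sources with positive transition probabilities, regarded as sources of order $r$. For example, a fair coin and any other fixed nondegenerate coin are at distance $(1+o(1))2^{(1-r)/2}$. The proofs reduce these questions to the cost of emptying one cycle of the de Bruijn graph.

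**Index terms:** Markov sources, Markov types, Fisher information, Rao distance, de Bruijn graph, minimax redundancy.

## 1 Introduction

In 1945 Rao [11] proposed to measure the distance between two members of a statistical family by the shortest curve joining them, with length given by the Fisher information. Universal coding has mostly used the volume attached to this metric. For the class of Markov sources of order $r$ over an alphabet of size $m$, Jacquet and Szpankowski [5] evaluated the Shtarkov sum by summing over Markov types and obtained

$$\sum_{x_1^n}\sup_P P(x_1^n)\sim A_m^r\left(\frac{n}{2\pi}\right)^{m^r(m-1)/2}.$$

Their constant $A_m^r$ is an integral over the polytope of normalized types. Up to the treatment of the initial context it is the Fisher volume of the class (cf. [12, 13]), and so it tells how many sources can be distinguished. Here we ask how far apart two of these sources can be.

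We begin with some definitions. Let $\mathcal A=\{1,\dots,m\}$, where $m\ge2$ is fixed. The de Bruijn graph has vertex set $\mathcal A^r$, and each word in $\mathcal A^{r+1}$ is an edge from its prefix to its suffix. For a vector $y$ indexed by edges, $y_u$ denotes the sum of $y_e$ over the edges leaving $u$. A *flow* is a nonnegative $y$ of total mass one such that $y_u$ is also the sum over the edges entering $u$. The flows form a polytope $\mathcal K_r$, and the type of a cyclic string of length $n$ lies in $n\mathcal K_r$.

The set $\mathcal M_r$ of positive flows is identified with the set of stationary Markov sources of order $r$ with positive transition probabilities. The edge $e=(u,w)$ has transition probability $P(u,w)=y_e/y_u$. The squared speed of a curve in the Fisher metric is (cf. [10])

$$g=\sum_u y_u\sum_w\frac{\dot P(u,w)^2}{P(u,w)}=\sum_e\frac{\dot y_e^2}{y_e}-\sum_u\frac{\dot y_u^2}{y_u}.\tag{1}$$

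Let $d_r(P,Q)$ be the infimum of $\int\sqrt g\,dt$ over the curves in $\mathcal M_r$ from $P$ to $Q$, and let

$$\Delta_r=\sup_{P,Q\in\mathcal M_r}d_r(P,Q).$$

This distance has a meaning in coding. A string of type $ny$, coded with the transition probabilities of a nearby flow at distance $\delta$, loses about $n\delta^2/2$ nats. For large $n$, a fixed curve of length $\ell$ thus gives a chain of about $\ell\sqrt{n/2}$ types in which the best code for each type loses one nat on the next.

The dimension of $\mathcal M_r$ grows exponentially with $r$, and $\mathcal M_r$ contains every class of lower order. Nevertheless its diameter is exponentially small. With

$$\lambda_r=\frac{r(m-1)}{m^{r+1}},$$

we prove (Theorem 3) that

$$(4-o(1))\sqrt{\lambda_r}\le\Delta_r\le O\big(\sqrt{\lambda_r\ln r}\big).$$

The lower bound is the exact answer for sources satisfying a weak unpredictability condition (Theorem 2). We do not know whether the remaining sources can be asymptotically farther apart. For two fixed, distinct sources with positive transition probabilities we obtain a precise formula (Theorem 1). It has one term for each source and does not otherwise depend on how much they differ.

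The metric (1) is basic to the information geometry of Markov chains [10]. It is also the variance metric of Giulietti, Kloeckner, Lopes and Marcon [4], who computed its curvature for $m=2$, $r=1$; see also [8]. A distance between stochastic matrices built on the Bhattacharyya angle is studied in [7]. The closest earlier work known to us is that of Aougab, Clay and Rieck [1] on related metrics on spaces of metric graphs. They found that disconnected subgraphs produce curves of length zero in the completion, and deduced boundedness results. The same mechanism is our starting point. Our task is to find the cost of reaching the collapsed part and to show that no cheaper route exists. We know of no published estimate of how $d_r$ or $\Delta_r$ decays with the order.

Several of our tools are borrowed. The Perron root of the matrix $[\sqrt{P(u,w)Q(u,w)}]$ comes from hypothesis testing [6, 3]. Bounding total variation by an entropy increment is a device from the theory of random walks (cf. [2]). Exchanging continuations at a repeated word is a standard operation on strings (cf. [14]). Averaging over necklaces is the idea behind the easy half of the Golomb–Mykkeltveit theorem [9].

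Section 2 states the results and Section 3 proves them. All asymptotics are for $r\to\infty$, and $\|\cdot\|$ is the $\ell^1$ norm.

## 2 Main Results

### 2.1 Memoryless Sources

The map $p\mapsto2\sqrt p$ identifies the memoryless class with an orthant of a sphere of radius two. Within that class, therefore,

$$d_0(P,Q)=2\arccos\sum_{a\in\mathcal A}\sqrt{p_aq_a}.$$

The constant sequences $111\ldots$ and $222\ldots$ are as far apart as possible.

With memory the picture changes. On the segment of $\mathcal K_r$ joining the types of these two sequences, no transition probability of an occupied context varies. By (1) the segment has length zero.

### 2.2 Cycles and the Distance Between Two Sources

By a *cycle* we mean a simple directed cycle of the de Bruijn graph. A cycle $C$ of length $\ell$ spells a sequence $x$ of least period $\ell$. Its *exit flow* $\mu_y(C)$ is the total flow on the edges that start at a vertex of $C$ and are not edges of $C$. For a source $P$,

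$$\mu_P(C)=\sum_{i=1}^{\ell}\left(P(x_i^{i+r-1})-P(x_i^{i+r})\right).\tag{2}$$

Let $\mu_r(P)$ be the minimum of (2) over the cycles of length at most $r/2$.

**Theorem 1.** *Let $P\ne Q$ be fixed stationary Markov sources of finite order with positive transition probabilities. Then*

$$d_r(P,Q)\sim2\sqrt{\mu_r(P)}+2\sqrt{\mu_r(Q)}.$$

Suppose that $P$ is memoryless and its least symbol probability is $p$. The constant sequence with symbol $a$ has exit flow $p_a^r(1-p_a)\ge p^r(1-p)$. A sequence containing symbols $a\ne b$ has exit flow at least $p^r(2-p_a-p_b)\ge p^r$. Hence $\mu_r(P)=(1-p)p^r$. For distinct memoryless sources with least probabilities $p,q>0$ we find

$$d_r(P,Q)\sim2\sqrt{(1-p)p^r}+2\sqrt{(1-q)q^r}.$$

This gives the value $2^{(1-r)/2}$ quoted in the abstract.

### 2.3 The Diameter

Put $k=\lfloor r/2\rfloor$. Let $\mathcal N_r$ be the set of sources in $\mathcal M_r$ under which, given any context, every block of the next $k$ symbols has probability at most $r^{-40}$. For large $r$ this set contains all sources in $\mathcal M_r$ whose transition probabilities are at most $1-100(\ln r)/r$, however slowly they mix. The exponent $40$ is not optimized. Distances are still measured in $\mathcal M_r$.

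**Theorem 2.** *For fixed $m\ge2$,*

$$\sup_{P,Q\in\mathcal N_r}d_r(P,Q)\sim4\sqrt{\frac{r(m-1)}{m^{r+1}}}.$$

**Theorem 3.** *For fixed $m\ge2$, the diameter of the whole class satisfies*

$$(4-o(1))\sqrt{\lambda_r}\le\Delta_r\le O\big(\sqrt{\lambda_r\ln r}\big).$$

**Remark.** The proof of Theorem 1 shows that fixed sources are at distance $O(m^{-r/2})$. The extremal pairs of Theorem 2 are farther apart by at least a factor of order $\sqrt r$. They are nearly uniform sources with a slight preference for repeating their recent past, which makes all short cycles expensive to empty.

## 3 Analysis and Proofs

### 3.1 Two Useful Lemmas

Let $y,z$ be nonnegative edge vectors, not necessarily flows. We write $g[y,z](t)$ for the last expression in (1) along $y^t=(1-t)y+tz$, with $0/0=0$. A vertex whose transition probabilities do not vary contributes zero. Normalizing the mass of $y^t$ to one divides $g$ by that mass.

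Let $\delta_C$ be the uniform flow on a cycle $C$, and let $*$ be the flow of the sequence $111\ldots$

**Lemma 1.**

(i) *For positive flows, $d_r(y,z)\le3\sqrt{\|y-z\|}$. Hence $d_r$ extends continuously to a pseudometric on $\mathcal K_r$, which is bounded by the lengths of segments.*

(ii) *For nonnegative $y,z,f$ and $0<t<1$,*

$$g[y,z+f](t)\le g[y,z](t)+\frac{\|f\|}{t(1-t)^2}.$$

(iii) *Let $r\ge2$, let $C$ be a cycle of length at most $r+1$, and let $y$ be a flow with $\mu_y(C)\le\mu$, where $0<\mu<1$. Then*

$$d_r(y,*)\le\sqrt\mu\,\big(6+\ln(1/\mu)\big).$$

**Proof.** (i) We have

$$\frac{(z_e-y_e)^2}{y^t_e}\le\frac{(z_e-y_e)^+}{t}+\frac{(y_e-z_e)^+}{1-t}.$$

Thus $g\le\|y-z\|/(2t(1-t))$, and we integrate. For a segment on the boundary, mix both ends with a vanishing amount of the uniform flow and use dominated convergence.

(ii) The contribution of a vertex $u$ to $g[y,z]$ is

$$\min_c\sum_{e\text{ leaving }u}\frac{(z_e-y_e-cy^t_e)^2}{y^t_e}.$$

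If $y^t_u>0$, the minimizer satisfies $1-ct=y_u/y^t_u\in[0,1/(1-t)]$. Otherwise take $c=0$. Use the same $c$ for $g[y,z+f]$. Since $(a,b)\mapsto a^2/b$ is subadditive, each term increases by at most $f_e(1-ct)^2/t$.

(iii) Write $y=z+f$, where $f$ is the part of $y$ on the exit edges of $C$. Then $g[\delta_C,z]=0$. We have

$$\int_0^{1-\delta}\frac{dt}{\sqrt t\,(1-t)}\le\ln\frac4\delta.\tag{3}$$

By (ii), the segment from $\delta_C$ to $y$ has length at most $\sqrt\mu\ln(4/\mu)$ on $[0,1-\mu]$. By (i), the remaining distance is at most $3\sqrt{2\mu}$. This proves the stated bound for $d_r(y,\delta_C)$.

Letting $\mu\to0$ shows that disjoint cycles are at distance zero. A cycle through both $1^r$ and $2^r$ has length at least $2r$, so $C$ misses one of these two loops. The loops are disjoint from each other, and hence $d_r(\delta_C,*)=0$. ∎

Call a cycle of length $\ell\le r+1$ *plain* if the factors of length $\lceil r/2\rceil$ of its sequence, taken at $\ell$ consecutive positions, are distinct.

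**Lemma 2.**

(i) *A walk that takes an exit edge of a plain cycle at its first step is off the cycle at times $1,\dots,k$.*

(ii) *Every cycle of length at most $r/2$ is plain. A uniformly random cyclic word of length $r+1$ spells a plain cycle of that length with probability $1-O(r^2m^{-r/2})$.*

**Proof.** (i) The vertex at time $s\le k$ begins with the last $r-s\ge\lceil r/2\rceil$ symbols of the initial vertex. If it lay on the cycle, these symbols would determine its position. The symbol following them would then be the one prescribed by the cycle, which it is not.

(ii) The rotations of a primitive word are distinct, which gives the first claim. In the random word, two given factors of length $\lceil r/2\rceil$ agree with probability $m^{-\lceil r/2\rceil}$. ∎

### 3.2 The Cost of Emptying a Cycle

Let $(X_t)$ be the stationary chain of contexts of a source $P$ with flow $y$. For a cycle $C$ define

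$$\eta_L(C)=\sum_u\sum_{w\in C}y_uP^k(u,w)\,\big\|P^L(w,\cdot)-P^{k+L}(u,\cdot)\big\|.$$

This quantity measures how much a visit to $C$ tells us about the context $L$ steps later, beyond what was known $k$ steps earlier.

**Proposition 1.** *Let $P\in\mathcal N_r$, let $C$ be plain, and let $1\le L\le r^{14}$. Suppose that $\mu_P(C)\le\lambda$ and $\eta_L(C)\le r^{-5}\lambda$, where $\lambda\le1$ and $\ln(1/\lambda)=O(r)$. Then, uniformly in $P$, $C$ and $L$,*

$$d_r(P,*)\le(2+o(1))\sqrt\lambda.$$

**Proof.** An *entrance* occurs at time $t$ if $X_t\in C$ and $(X_{t-1},X_t)$ is not an edge of $C$. By flow conservation its probability is $\mu=\mu_P(C)$. By Lemma 2, entrances are more than $k$ steps apart. Since $P\in\mathcal N_r$,

$$P^s(u,C)\le\theta:=(r+1)r^{-40}\qquad(s\ge k).\tag{4}$$

*Step 1: resampling.* On the event of an entrance at time $0$, we subtract the path $X_{-k},\dots,X_L$ from $y$. In its place we add an independent continuation of $k+L$ steps from $X_{-k}$. Paths are weighted by their probabilities. By stationarity, the result on an edge $e=(u,w)$ is

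$$\tilde z_e=y_e\big(1-\psi(u)-\phi(e)+\chi(u)\big).$$

Here $\psi(u)$ and $\phi(e)$ are the expected numbers of entrances at times $1-L,\dots,0$ and $1,\dots,k$ respectively, given $(X_0,X_1)=e$. In particular $\phi\le1$.

The term $\chi\ge0$ accounts for the added paths. By (4), their initial measure at $u$ is at most $\theta y_u$, so $\chi\le(k+L)\theta$. The vector $\tilde z$ has total mass one. Its imbalance (inflow minus outflow) arises only at the ends of the paths, and has norm at most $\eta_L(C)$.

*Step 2: restoring positivity.* Put

$$z_e=\begin{cases}y_e\big((1-\psi(u))(1-\phi(e))+\chi(u)\big),&\psi(u)\le1/r,\\[2pt] y_e\big((1-\psi(u))^++\chi(u)\big),&\psi(u)>1/r.\end{cases}$$

Then $z\ge0$ and

$$0\le z_e-\tilde z_e\le y_e\big(r\psi(u)\phi(e)+(\psi(u)-1)^+\big).$$

Let $N$ count the entrances at times $1-L,\dots,k$. The Markov property, Jensen's inequality and (4) give

$$\sum_ey_e\big(\psi(u)\phi(e)+(\psi(u)-1)^+\big)\le\mathbf E\binom N2\le(k+L)^2\theta\mu=O(r^{-11}\mu).\tag{5}$$

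Thus $\|z-\tilde z\|=O(r^{-10}\mu)$. Since $\phi=1$ on entrance edges, (5) and the bound on $\chi$ show that $z$ gives these edges mass $O(r^{-10}\mu)$.

Any two vertices are joined by a path of $r$ edges. We can therefore cancel the imbalance of $z$ by adding a vector $f\ge0$ with $\|f\|=O(r^{-4}\lambda)$. The mass of $z+f$ is at least one. Its normalization $z'$ is a flow with $\mu_{z'}(C)=O(r^{-4}\lambda)$. Lemma 1(iii) gives $d_r(z',*)=o(\sqrt\lambda)$.

*Step 3: the length of the segment.* Write $z_e=y_e(1-x_e)$ and $F(x)=x^2/(1-tx)$. A bar denotes the $P(u,\cdot)$-average over the edges leaving $u$. The contribution of $u$ to $g[y,z](t)$ is

$$y_u\big(\overline{F(x)}-F(\bar x)\big)=\sum_{e\text{ leaving }u}\frac{y_e(x_e-\bar x)^2}{(1-t\bar x)^2(1-tx_e)}.\tag{6}$$

It vanishes if $\psi(u)>1/r$. Otherwise

$$x_e-\bar x=(1-\psi(u))(\phi(e)-\bar\phi(u)),\qquad 1-tx_e\ge(1-\psi(u))(1-t\phi(e)).$$

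So (6) is at most $r/(r-1)$ times its value for $x=\phi$.

If $e=(u,w)$ is not an entrance edge, then $\phi(e)\le\bar\phi(w)$. Since $F$ is nonnegative and increasing on $[0,1]$, flow conservation yields

$$\sum_ey_eF(\phi(e))-\sum_uy_uF(\bar\phi(u))\le\mu F(1)=\frac{\mu}{1-t}.$$

By Lemma 1(ii),

$$g[y,z+f](t)\le\frac r{r-1}\cdot\frac\lambda{1-t}+\frac{\|f\|}{t(1-t)^2}.$$

Integrate the square root up to $1-\delta$, where $\delta=\lambda/r$, and apply Lemma 1(i) to the rest. By (3),

$$d_r(y,z')\le(2+o(1))\sqrt\lambda+\sqrt{\|f\|}\,\ln(4/\delta)+3\sqrt{2\delta}=(2+o(1))\sqrt\lambda.\qquad∎$$

### 3.3 A Lower Bound for All Curves

Given a horizon $T$, define the *capacity* of a set $S$ of vertices by

$$\operatorname{cap}(S)=P(X_0\in S;\ X_1,\dots,X_T\notin S).$$

By stationarity it also equals $P(X_0\in S;\ X_{-1},\dots,X_{-T}\notin S)$. From now on $\pi$ denotes the law of $X_0$.

Consider a sequence of sources $P\in\mathcal M_r$ and positive numbers $\kappa\le e^{-\Omega(r)}$. We say that $P$ is *$\kappa$-stable* if, for some $T=e^{o(r)}$:

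- **(a)** $P^T(u,v)/\pi_v\to1$ uniformly in $u,v$;
- **(b)** every cycle contains a set of vertices of capacity at least $\kappa$;
- **(c)** $\kappa/\min_v\pi_v\le e^{o(r)}$.

**Proposition 2.** *Let $P$ be $\kappa$-stable and let $P'$ be $\kappa'$-stable. Suppose that, for some $n=e^{o(r)}$, the total variation distance between their laws of $(X_0,\dots,X_n)$ is bounded away from zero. Then*

$$d_r(P,P')\ge(2-o(1))\big(\sqrt\kappa+\sqrt{\kappa'}\big).$$

**Proof.** For $Q\in\mathcal M_r$, let $\rho\le1$ be the Perron root of the matrix $A(u,w)=\sqrt{P(u,w)Q(u,w)}$. Fix $0<\varepsilon<1$ and put

$$\mathcal U=\{Q\in\mathcal M_r:\ 1-\rho^2\le(1-\varepsilon)\kappa\}.$$

All estimates below are uniform over $Q\in\mathcal U$.

Let $\sigma$ be the stationary law of $Q$, and let $l,h$ be positive left and right Perron vectors of $A$. Put $f=h^2$ and $\nu=l^2/\sigma$, normalized by $\pi(f)=\sum_u\nu_u=1$. The Cauchy–Schwarz inequality gives

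$$\rho^2f\le Pf,\qquad\rho^2f\le Qf,\qquad\rho^2\nu\le\nu P.\tag{7}$$

For the last of these, write $\rho l_w=\sum_u\sqrt{\nu_uP(u,w)}\sqrt{\sigma_uQ(u,w)}$. Iterating $T$ times and using (a), we obtain

$$f\le M,\qquad\nu\le M\pi,\qquad M=1+o(1).\tag{8}$$

*Step 1: the set $B=\{f\le\varepsilon/2\}$ is small and contains no cycle.* Let $D=Pf-\rho^2f$. Then $D\ge0$ and $\pi(D)=1-\rho^2$. For $u\in B$, telescoping gives

$$\sum_{s<T}P^sD(u)\ge P^Tf(u)-\rho^{2T}f(u)\ge1-\varepsilon/2-o(1).\tag{9}$$

Integrating against $\pi$ yields $\pi(B)\le4T\kappa$. By (c), $|B|\le e^{o(r)}$.

Now let $S\subseteq B$. The events

$$\{X_{-s}\in S;\ X_{-s-1},\dots,X_{-s-T}\notin S\},\qquad0\le s<T,$$

are disjoint. Restrict $\mathbf ED(X_0)$ to their union. The Markov property, stationarity and (9) give

$$(1-\varepsilon)\kappa\ge\pi(D)\ge(1-\varepsilon/2-o(1))\operatorname{cap}(S).$$

Hence $\operatorname{cap}(S)<\kappa$ for large $r$. By (b), $B$ contains no cycle.

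*Step 2: $\sigma$ is close to $\pi$.* Let $(Y_t)$ be the stationary chain of $Q$. By (7),

$$\mathbf E\big(f(Y_t)-f(Y_0)\big)^2=2\sigma(f^2)-2\sigma(fQ^tf)\le2M^2t\kappa.$$

Summing over $t$ shows that

$$\max_{t\le T+|B|}|f(Y_t)-f(Y_0)|\to0\quad\text{in probability.}\tag{10}$$

One of $Y_0,\dots,Y_{|B|}$ lies outside $B$. Therefore $\sigma(f<\varepsilon/3)\to0$.

The Cauchy–Schwarz inequality, applied to paths, gives

$$\rho^Th(u)=A^Th(u)\le\sqrt M\sum_v\sqrt{P^T(u,v)Q^T(u,v)}.\tag{11}$$

Fix $\delta>0$ and let $G=\{f\ge1-\delta\}$. Since $\pi(f)=1$, (8) implies $\pi(G)\to1$. By (a), the right side of (11) is then at most $\sqrt{Q^T(u,G)}+o(1)$. So, for large $r$, $Q^T(u,G)\ge\varepsilon/4$ whenever $f(u)\ge\varepsilon/3$. With (10), this forces

$$\sigma(\varepsilon/3\le f\le1-2\delta)\to0.$$

As $\delta$ is arbitrary, $\sigma(h)\to1$. Now average (11) against $\sigma$. By (a) and concavity of the square root, $\sum_v\sqrt{\pi_v\sigma_v}\to1$.

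By (8), the vectors $\sqrt{\pi f}$ and $\sqrt{\nu f}$ are within $o(1)$ of $\sqrt\pi$ in $\ell^2$. Consequently

$$\langle l,h\rangle=\sum_u\sqrt{\nu_uf(u)\sigma_u}\to1\tag{12}$$

and

$$\sum_u\sqrt{\pi_u\sigma_u}\,(A^n\mathbf 1)(u)\ge\frac{\rho^n}{\sqrt M}\sum_u\sqrt{\pi_uf(u)\sigma_u}\to1.\tag{13}$$

The left side of (13) is the Bhattacharyya coefficient of the laws of $(X_0,\dots,X_n)$ and $(Y_0,\dots,Y_n)$. These laws are therefore within $o(1)$ in total variation.

*Step 3: the cost of leaving $\mathcal U$.* Let $Q$ move along a curve in $\mathcal U$. Differentiating the Perron root and using $\sum_w\dot Q(u,w)=0$, we find

$$2\dot\rho\,\langle l,h\rangle=\sum_ul_u\sum_w\frac{\dot Q(u,w)}{\sqrt{Q(u,w)}}\Big(\sqrt{P(u,w)}\,h(w)-\rho\sqrt{Q(u,w)}\,h(u)\Big).$$

The squares of the last factor sum over $w$ to $D(u)$. Hence

$$2|\dot\rho|\,\langle l,h\rangle\le\sqrt{g\,\nu(D)}\le\sqrt{gM(1-\rho^2)}.$$

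By (12), $\sqrt{1-\rho^2}$ changes at speed at most $(\tfrac12+o(1))\sqrt g$. It is zero at $Q=P$. A curve from $P$ thus has length at least $(2-o(1))\sqrt{(1-\varepsilon)\kappa}$ before it first leaves $\mathcal U$.

Define $\mathcal U'$ from $P'$ in the same way. By (13) and our hypothesis, $\mathcal U$ and $\mathcal U'$ are disjoint for large $r$. The two costs therefore add along any curve from $P$ to $P'$. Finally let $\varepsilon\to0$. ∎

### 3.4 Proof of Theorem 1

Regard $P$ as a source of a fixed order $r_0\ge1$, and let $q<1$ be its largest transition probability. Let $\gamma<1$ be the least geometric mean of its transition probabilities around a cycle in the graph of order $r_0$.

Every walk in that graph splits into cycles and a path of bounded length. At order $r$ we therefore have $\min_v\pi_v=\Omega(\gamma^r)$. The cycle attaining $\gamma$ gives $\mu_r(P)=O(\gamma^r)$. Also $\mu_P(C)\ge(1-q)\pi(C)$ for every cycle $C$. Hence

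$$\mu_r(P)=\Theta(\gamma^r)=\Theta(\min_v\pi_v).\tag{14}$$

Moreover,

$$P^s(u,v)\le q^{\min(s,r)},\qquad P^s(u,v)/\pi_v=1+O(e^{-\Omega(r)})\ \text{ for }s\ge2r.\tag{15}$$

For the upper bound, take a cycle $C$ attaining $\mu_r(P)$. It is plain, and $\eta_{2r}(C)\le e^{-\Omega(r)}\pi(C)$ by (15). Proposition 1 gives $d_r(P,*)\le(2+o(1))\sqrt{\mu_r(P)}$. The same holds for $Q$, and we use the triangle inequality.

For the lower bound we show that $P$ is $\kappa$-stable with $T=2r$ and $\kappa=(1-o(1))\mu_r(P)$. Conditions (a) and (c) follow from (15) and (14). If $C$ has length at most $r/2$, then Lemma 2 and (15) give

$$\operatorname{cap}(C)\ge(1-r^2q^k)\mu_P(C).$$

If $C$ is longer, let $S$ consist of any $\lceil r/2\rceil$ of its vertices. Suppose $X_0\in S$. Either $S$ is visited during $[-2T,-T)$, or the first visit in $[-T,0]$ has no visit in the $T$ steps before it. Therefore

$$\pi(S)\le Trq^r\pi(S)+\operatorname{cap}(S)\max_u\sum_{s=0}^TP^s(u,S).$$

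The last sum is at most $\sum_{s\le T}\min(1,rq^{\min(s,r)})=O(\ln r)$. By (14), $\operatorname{cap}(S)=\Omega(\mu_r(P)\,r/\ln r)$, which proves (b).

The same argument applies to $Q$. Since $P$ and $Q$ are distinct and ergodic, the total variation distance between their laws on $r$ symbols tends to one. Proposition 2 completes the proof. ∎

### 3.5 Proof of Theorem 2

#### 3.5.1 The Upper Bound

Let $P\in\mathcal N_r$. The entropies $H_L=H(X_L\mid X_0)$ lie in $[0,r\ln m]$. By telescoping, some $1\le L\le r^{14}$ satisfies $H_{L+k}-H_L=O(r^{-12})$. This difference is the expected Kullback–Leibler divergence of $P^L(X_0,\cdot)$ from $P^{k+L}(X_{-k},\cdot)$. Pinsker's inequality gives

$$\mathbf E\big\|P^L(X_0,\cdot)-P^{k+L}(X_{-k},\cdot)\big\|=O(r^{-6}).$$

Choose a uniformly random cyclic word of length $r+1$. Each of its vertices and edges is uniformly distributed. Restricting to the event that it spells a plain cycle $C$ of length $r+1$, we obtain

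$$\mathbf E\big[\mu_P(C)+r^5\eta_L(C);\ C\text{ plain}\big]\le(r+1)\big(m^{-r}-m^{-r-1}\big)+O(m^{-r}).$$

By Lemma 2(ii), some plain $C$ has $\mu_P(C)+r^5\eta_L(C)\le(1+O(1/r))\lambda_r$. Proposition 1 gives $d_r(P,*)\le(2+o(1))\sqrt{\lambda_r}$ uniformly over $\mathcal N_r$. The triangle inequality yields the upper bound.

#### 3.5.2 Sources That Favor Repetitions

Put $j=\lceil r^{3/4}\rceil$. Call an edge *repetitive* if its word contains two occurrences of some word of length $j$.

Let $b$ be a memoryless source with symbol probabilities $1/m+O(r^{-2})$, the largest being $b_{\max}$. Multiply its transition probabilities by $e^{1/\sqrt r}$ on the repetitive edges, and call the resulting matrix $W$. Let $\varrho\ge1$ be the Perron root of $W$. Write its right and left Perron vectors as $h(v)$ and $b(v)h'(v)$, normalized by $b(h)=b(h')=1$. Our source is

$$P(u,w)=\frac{W(u,w)h(w)}{\varrho\,h(u)},\qquad\pi_v=\frac{b(v)h(v)h'(v)}Z,\qquad Z=b(hh').$$

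Since $b(v)\le W^r(u,v)\le e^{\sqrt r}b(v)$, we have

$$1\le\varrho^rh\le e^{\sqrt r},\qquad1\le\varrho^rh'\le e^{\sqrt r}.\tag{16}$$

An edge is repetitive with $b$-probability at most $(r+1)^2b_{\max}^j$. Thus $\varrho=b(Wh)\le1+e^{-\Omega(j)}$. As $b((h-1)^+)=b((1-h)^+)\le1-\varrho^{-r}$, we also have

$$\varrho^{-2r}\le Z\le1+e^{\sqrt r}(1-\varrho^{-r})\le1+e^{-\Omega(j)}.$$

It follows that a path $\omega$ with at most $e^{4\sqrt r}$ edges, $R(\omega)$ of them repetitive, satisfies

$$P(\omega)\ge\big(1-e^{-\Omega(j)}\big)\,e^{R(\omega)/\sqrt r}\,b(\omega).\tag{17}$$

By (16), a block of $k$ symbols has conditional probability at most $e^{2\sqrt r}b_{\max}^k$. So $P\in\mathcal N_r$ for large $r$.

We claim that $P$ is $\kappa$-stable with $\kappa=(1-o(1))\lambda_r$. Condition (c) holds because $\pi_v\ge(1-o(1))m^{-r}$. By (16), $P^r(u,v)\ge\frac12e^{-2\sqrt r}\pi_v$. For $T=r\lceil e^{3\sqrt r}\rceil$, Doeblin's bound gives

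$$|P^T(u,v)-\pi_v|\le\exp\big(-\tfrac12e^{\sqrt r}\big),$$

and (a) follows. To prove (b), take any cycle and consider its periodic sequence.

*Case 1: some word of length $j$ occurs at two positions at most $r-2j$ apart.* Both occurrences lie in a factor of length at most $r-j$. Let $v$ be a vertex of the cycle that ends with this factor. Every path from $v$ begins with $j$ repetitive edges.

Under $b$, the chain returns to $v$ within $r$ steps with probability at most $b_{\max}$ if $v$ is a constant word. Otherwise this probability is at most $\sum_{s\ge2}b_{\max}^s$. Both bounds are at most $\frac12+o(1)$. Later returns up to time $T$ have probability at most $Tb(v)=o(1)$. By (17), for large $r$,

$$\operatorname{cap}(\{v\})\ge\tfrac13e^{r^{1/4}}m^{-r}\ge\lambda_r.$$

*Case 2: there is no such word.* Let $S$ consist of $r-3j$ consecutive vertices $w_1,w_2,\dots$ of the cycle, indexed by the positions of their last symbols. They are distinct.

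Start at $w_i$ and emit a symbol other than the next symbol of the cycle. Suppose we reach $w_{i'}\in S$ after $s\le j$ steps. The last $j$ symbols of $w_i$ then also end at position $i'-s$, and $|i'-s-i|\le r-2j$. Hence $i'-s=i$, which contradicts the choice of the emitted symbol.

Under $b$, a return to $S$ at a time in $(j,T]$ has probability at most

$$r\sum_{s>j}b_{\max}^s+rTb_{\max}^r=o(1).$$

By (17),

$$\operatorname{cap}(S)\ge(1-o(1))(r-3j)\,m^{-r}(1-1/m)=(1-o(1))\lambda_r.$$

This proves the claim.

Finally, apply the construction to the uniform source, and to the source obtained from it by moving probability $r^{-2}$ from symbol $2$ to symbol $1$. By (17), the laws of the two resulting sources on $r^5$ steps are within $o(1)$ of the corresponding memoryless laws in total variation. By Chebyshev's inequality, the frequency of the symbol $1$ distinguishes the two memoryless laws with error $o(1)$. Proposition 2 shows that our two sources are at distance at least $(4-o(1))\sqrt{\lambda_r}$. ∎

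### 3.6 Proof of Theorem 3

The lower bound is contained in Theorem 2. For the upper bound we empty a cycle by exchanging continuations, which requires no unpredictability. We write $y(\alpha)$ for the probability of a word $\alpha$ under the stationary Markov process with flow $y$.

Let $y\in\mathcal M_r$ and $J=\lceil10\log_mr\rceil$. Choose a uniformly random cyclic word of length $r+1$. Write its vertices as $v_i=a_ic_ib_i$, where the words $a_i$ and $b_i$ have length $J$. Given $c_i$, both $y(a_ic_i)$ and $y(c_ib_i)$ have mean $m^{-J}y(c_i)$. By Markov's inequality and Lemma 2(ii), for large $r$ there is a plain cycle $C$ of length $r+1$ such that

$$\sum_iy(v_i)\le2(r+1)m^{-r},\qquad\max\{y(a_ic_i),\,y(c_ib_i)\}\le r^{-8}y(c_i)\ \text{ for all }i.\tag{18}$$

**Lemma 3.** *Let $r$ be large and let $z$ be a flow with*

$$z(c_i)-z(a_ic_i)-z(c_ib_i)\ge z(v_i).\tag{19}$$

*Then there is a flow $z'$ such that $z'(v_i)=0$, $z'(v)\le z(v)$ for every vertex $v$ of $C$, and $\|z-z'\|\le8Jz(v_i)$.*

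**Proof.** The word $c_i$ occurs at most once in any edge. Otherwise it would have a period at most $2J+1$, contrary to plainness.

A word $\alpha c_i\beta$ with $|\alpha|=|\beta|=2J$ is a path of $2J$ edges from $\alpha c_i$ to $c_i\beta$. Weight these paths by their probabilities. By the uniqueness just noted, their sum is at most $z$ on each edge.

Call such a path a *hit* if $\alpha$ ends with $a_i$ and $\beta$ begins with $b_i$. Call it a *partner* if neither holds. The hits have total weight $z(v_i)$, and by (19) the partners have at least that weight. Match all hits with an equal weight of partners. Replace each matched hit $\alpha c_i\beta$ and partner $\alpha'c_i\beta'$ by $\alpha c_i\beta'$ and $\alpha'c_i\beta$. The initial and final vertices are unchanged, so the result is a flow $z'$ with $\|z-z'\|\le8Jz(v_i)$.

A vertex $v$ of $C$ that lies on one of these paths contains $c_i$. By plainness, it consists of $c_i$ together with its neighboring symbols in the cyclic word. The indicator that $\alpha c_i\beta$ visits $v$ is therefore a product $I(\alpha)I'(\beta)$. Each factor tests agreement with the cyclic word on a certain number of symbols adjacent to $c_i$. An exchange changes the number of visits to $v$ by

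$$-\big(I(\alpha)-I(\alpha')\big)\big(I'(\beta)-I'(\beta')\big).$$

On each side, a hit agrees with the cyclic word for at least $J$ symbols and a partner for fewer. Both differences are thus nonnegative, and both equal one when $v=v_i$. ∎

Starting from $y$, apply Lemma 3 in turn to every $v_i$ with $y(v_i)\ge r^{-4}m^{-r}$. We check that this is possible. For these $i$, (18) gives

$$y(c_i)-y(a_ic_i)-y(c_ib_i)\ge\tfrac12r^4m^{-r}.$$

The masses of the vertices of $C$ never increase. At every stage the current flow $z$ therefore satisfies

$$\|z-y\|\le16J(r+1)m^{-r},\qquad z(v_i)\le2(r+1)m^{-r}.$$

Hence (19) remains true throughout when $r$ is large.

The final flow has $\mu_z(C)\le(r+1)r^{-4}m^{-r}$. Parts (i) and (iii) of Lemma 1 give

$$d_r(y,*)\le12\sqrt{J(r+1)m^{-r}}+O(m^{-r/2})=O\big(\sqrt{\lambda_r\ln r}\big)$$

uniformly in $y$. The triangle inequality completes the proof. ∎

## References

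[1] T. Aougab, M. Clay and Y. Rieck, Thermodynamic Metrics on Outer Space, arXiv:2009.13314, 2020.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, Disorder, Entropy and Harmonic Functions, *Ann. Probability*, 43, 2332–2373, 2015.

[3] C. Daskalakis, N. Dikkala and N. Gravin, Testing Symmetric Markov Chains from a Single Trajectory, *Proc. Conference on Learning Theory*, 2018.

[4] P. Giulietti, B. Kloeckner, A. Lopes and D. Marcon, The Calculus of Thermodynamical Formalism, *J. Eur. Math. Soc.*, 20, 2357–2412, 2018.

[5] P. Jacquet and W. Szpankowski, Markov Types and Minimax Redundancy for Markov Sources, *IEEE Trans. Information Theory*, 50, 1393–1402, 2004.

[6] D. Kazakos, The Bhattacharyya Distance and Detection Between Markov Chains, *IEEE Trans. Information Theory*, 24, 747–754, 1978.

[7] A. Lee, P. Tino and I. Styles, A Distance Function for Stochastic Matrices, arXiv:2410.12689, 2024.

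[8] A. Lopes and R. Ruggiero, The Infinite Dimensional Manifold of Hölder Equilibrium Probabilities Has Non-negative Curvature, arXiv:1811.07748, 2018.

[9] J. Mykkeltveit, A Proof of Golomb's Conjecture for the de Bruijn Graph, *J. Combinatorial Theory, Ser. B*, 13, 40–45, 1972.

[10] H. Nagaoka, The Exponential Family of Markov Chains and Its Information Geometry, arXiv:1701.06119, 2017.

[11] C. R. Rao, Information and the Accuracy Attainable in the Estimation of Statistical Parameters, *Bull. Calcutta Math. Soc.*, 37, 81–91, 1945.

[12] J. Rissanen, Fisher Information and Stochastic Complexity, *IEEE Trans. Information Theory*, 42, 40–47, 1996.

[13] J. Takeuchi, T. Kawabata and A. Barron, Properties of Jeffreys Mixture for Markov Sources, *IEEE Trans. Information Theory*, 59, 438–457, 2013.

[14] E. Ukkonen, Approximate String-Matching with $q$-grams and Maximal Matches, *Theoretical Computer Science*, 92, 191–211, 1992.
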